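\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Rational Functions under Sparse Latent Structure: Does Division Help?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rational functions approximate a ReLU exponentially better than polynomials do. Koehler and Risteski compared ReLU networks with polynomials on an average-case problem: predicting a linear function of a $k$-sparse vector in $\R^n$ that is observed in noise. We ask how much of the advantage of division survives on this problem.

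Once $k$ exceeds every power of $\log n$, essentially none of it does. At polylogarithmic signal-to-noise ratio we determine, up to a factor $1+o(1)$, the degree that a rational function needs to reach each error level between the trivial rate and the rate of the ReLU network. A polynomial of the same degree reaches that level if rare events are ignored. For Gaussian entries and $k=n^{\kappa}$, non-trivial regression and classification both begin at degree $\Theta(\log^{3/2}n/\log\log n)$. For entries with power-law tails, rational functions of degree $n^{\Omega(1)}$ do no better than the zero predictor, while a two-layer ReLU network keeps its rate. The lower bounds make no assumption on the moments or the form of the predictor.
\end{abstract}

\section{Introduction}

Polynomials, rational functions and ReLU networks are all universal approximators, and in one variable their ranking is well understood. Approximating a ReLU to accuracy $\epsilon$ on an interval takes a polynomial of degree $\Theta(1/\epsilon)$, but only a rational function of degree $O(\log^2(1/\epsilon))$ \citep{newman}. This suggests that rational functions belong with neural networks rather than with polynomials, a view developed by \citet{telgarsky}.

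\citet{kr} proposed comparing such classes by their error under a natural data distribution. Their test case is regression with a sparse latent vector. A two-layer network solves it by thresholding, and they gave upper and lower bounds on the degree that a polynomial needs. Rational functions appear in their discussion, but not in their theorems.

There is reason to expect division to help here. A predictor must discard very many coordinates that contain only noise, and keep the rest. A polynomial that does this pays for the ratio between the largest entry and the threshold. The rational function $t^{2\ell+1}/(\tau^{2\ell}+t^{2\ell})$ thresholds at $\tau$ on the whole real line and pays nothing of the kind. On the other hand, adding $n$ such functions multiplies the degree by $n$. The question is whether the coordinates can share a denominator of low degree.

We show that they can when the signal has few nonzero entries, and that otherwise they cannot. In the second case we compute the optimal error exactly.

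\section{Overview of results}\label{sec:overview}

We use the instance from the lower bound of \citet{kr}, with a general law for the nonzero entries.
\begin{itemize}
\item The latent vector $Z\in\R^n$ has independent entries. Each is $0$ with probability $1-k/n$ and is otherwise drawn from a fixed density $\nu$.
\item The observation is $X=AZ+\xi$, where $A$ is orthogonal and $\xi\sim\cN(0,\sigma^2I)$ is independent of $Z$.
\item The label is $Y=\langle w,Z\rangle$, where $w\in\{\pm1\}^n$.
\end{itemize}
A \emph{rational function of degree at most $d$} is a ratio $P/Q$ of real polynomials on $\R^n$ of total degree at most $d$, with $Q\not\equiv0$. The coefficients are unrestricted and may depend on all the parameters of the model.

\begin{thm}[Informal]
Suppose that $k$ exceeds every power of $\log n$.\\
(1) For light-tailed $\nu$ and polylogarithmic $1/\sigma$, the best rational function of degree $d$ is asymptotically as accurate as discarding all entries of $Z$ smaller than $\tau$, where
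\[ d=\frac{\|Z\|_\infty}{\tau}\cdot\frac{\log(n/k)}{\log\big(\tau^2/(\sigma^2\log n)\big)}. \]
(2) A polynomial of the same degree is equally accurate outside an event of vanishing probability.\\
(3) If $\nu$ has power-law tails and $k=n^\kappa$, non-trivial prediction requires degree $n^{\Omega(1)}$.
\end{thm}

The first factor in (1) is the price that division removes in one variable. In high dimension it is paid in full. Formal statements are in Section~\ref{sec:main}.

\section{Prior Work}

The closest work is \citet{kr}. For Gaussian $\nu$ and polylogarithmic $1/\sigma$, they prove that polynomials need degree $\Omega(\log n/\log\log n)$ for small mean squared error, and they sketch a high-probability version in the same range of degrees. Their upper bound is of order $\log^2 n$ times the ratio of the size of the signal to $\sigma\sqrt{\log n}$. Their lower bound uses orthogonal projection to remove mixed monomials. That step is unavailable for rational functions, which do not form a linear space, and for criteria other than mean squared error.

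\citet{telgarsky} approximates ReLU networks of fixed depth uniformly by rational functions. The degree is polylogarithmic in the accuracy but polynomial in the width, which is $2n$ here. \citet{sherstov} proves worst-case lower bounds for rational approximation on discrete domains. Networks with rational activations are studied by \citet{tang} and \citet{yin}. A small network of that kind can have very large total degree, so our bounds do not limit its size.

Mean squared error lower bounds for polynomial estimators are known in many planted models \citep{sw,sohn}, and \citet{jia} give an easy testing problem on which low-degree moments fail up to degree $n^{\Omega(1)}$. Such bounds do not by themselves control the sign of a polynomial or the ratio of two. \citet{dklp} prove lower bounds against polynomial threshold tests for moment-matching instances of non-Gaussian component analysis. Like that work and \citet{km}, we rely on the strong anticoncentration lemma of \citet{kane}. We also borrow Kane's idea of dividing the gradient among the coordinates to show that most restrictions of a polynomial are nearly constant.

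Our one-variable arguments adapt the theory of incomplete polynomials. \citet{lorentz} showed that a zero of high order forces a bounded polynomial to be small on an interval, and \citet{saffvarga} used Jacobi polynomials to show that his interval is sharp. Lemma~\ref{lem:error} follows the pattern of the convolution theorem of \citet{hajek}.

\section{Main Results}\label{sec:main}

Throughout, $\nu$ is even, positive, bounded, nonincreasing on $[0,\infty)$, and has finite variance. An orthogonal change of variables preserves degrees, so we take $A=I$ and $w=(1,\dots,1)$. Limits are as $n\to\infty$, and $c,C$ denote positive constants. Write $L=\log(n/k)$ and
\[ Y_{\le\tau}=\sum_i Z_i\1_{|Z_i|\le\tau},\qquad Y_{>\tau}=Y-Y_{\le\tau},\qquad s_\tau^2=\E Y_{\le\tau}^2=k\int_{-\tau}^{\tau}t^2\nu(t)\,dt. \]
Thus $s_\tau^2$ is the cost of discarding the entries below $\tau$, and $s_\tau^2=\Theta(k\tau^3)$ for $\tau=O(1)$. The zero predictor has error $s_\infty^2=\Theta(k)$. The two-layer ReLU network has error $O(k\sigma^2\log n)$ for every $\nu$ (Appendix~\ref{sec:app}), which corresponds to $\tau$ of order $(\sigma^2\log n)^{1/3}$.

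\subsection{The Exact Degree for Light Tails}

Fix $\beta>0$ and let $\nu(t)\propto e^{-|t|^\beta/\beta}$, so that $\beta=2$ is the Gaussian case. Assume
\begin{equation}\label{eq:regime}
\frac{\log k}{\log\log n}\to\infty,\quad k\le n^{1-c},\quad \sigma\ge(\log n)^{-C},\quad \sigma^2\log n\to0,\quad c(\sigma^2\log n)^{1/3}\le\tau\le C.
\end{equation}
Define
\[ M=(\beta\log k)^{1/\beta},\qquad j=\frac{L}{\log\big(\tau^2/(\sigma^2\log n)\big)},\qquad D(\tau)=\frac{Mj}{\tau}. \]
Here $M$ is the typical value of $\|Z\|_\infty$. We will use freely that \eqref{eq:regime} implies $\sigma\sqrt{\log n}=o(\tau)$, $j=o(\log n)$ and $j=\Omega(\log n/\log\log n)$.

\begin{thm}[Lower bound]\label{thm:lower}
Assume \eqref{eq:regime} and fix $\epsilon\in(0,1)$. Uniformly over rational functions $F$ of degree at most $(1-\epsilon)D(\tau)$,
\begin{align}
\Pr\big[|F(X)-Y|> r s_\tau\big]&\ge\Pr\big[|\cN(0,1)|> r\big]+o(1)\quad\text{for each fixed }r>0,\label{eq:prob}\\
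\E(F(X)-Y)^2&\ge(1+o(1))\,s_\tau^2,\label{eq:mse}\\
\Pr[\sgn F(X)\ne\sgn Y]&\ge\tfrac1\pi\arcsin(s_\tau/s_\infty)+o(1).\label{eq:sign}
\end{align}
\end{thm}

\begin{thm}[Upper bound]\label{thm:upper}
Assume \eqref{eq:regime} and fix $\epsilon\in(0,1)$. There are polynomials $P$ and $Q\ge1$ of degree at most $(1+\epsilon)D(\tau)$ such that $F=P/Q$ satisfies \eqref{eq:prob}--\eqref{eq:sign} with $\le$ in place of $\ge$. The polynomial $F=P$ already does so for \eqref{eq:prob} and \eqref{eq:sign}.
\end{thm}

In particular, $D(\tau)$ is also the exact degree for polynomials that only need to succeed with good probability, and for polynomial threshold classifiers. Our denominator serves only to control rare events. The two theorems immediately give the following in the Gaussian case.

\begin{cor}
Let $\nu=\cN(0,1)$, $k=n^\kappa$ and $\sigma^2=(\log n)^{-1-B}$, with $\kappa\in(0,1)$ and $B>0$ fixed. If
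\[ d\sim y\cdot\frac{\sqrt{2\kappa}\,(1-\kappa)}{B}\cdot\frac{\log^{3/2}n}{\log\log n} \]
for a fixed $y>0$, then, with the infimum taken over rational functions,
\[ \frac1k\inf_{\deg F\le d}\E(F(X)-Y)^2\longrightarrow\frac1{\sqrt{2\pi}}\int_{-1/y}^{1/y}t^2e^{-t^2/2}\,dt. \]
The least degree that achieves error $Ck\sigma^2\log n$ is $\Theta\big((\log n)^{3/2+B/3}/\log\log n\big)$.
\end{cor}

\subsection{Polynomial Lower Bounds for Heavy Tails or Low Noise}

The ReLU network is unaffected by large entries of $Z$. For rational functions, the large entries hide the small ones.

\begin{thm}\label{thm:poly}
Suppose $n^c\le k\le n^{1-c}$.
\begin{enumerate}
\item[(a)] Let $\nu(t)\ge c(1+|t|)^{-\alpha}$ for a fixed $\alpha$, and let $n^{-o(1)}\le\sigma\le1$. There is $\theta>0$ such that every rational function $F$ of degree at most $n^\theta$ has
\[ \E(F(X)-Y)^2\ge(1-o(1))\,\E Y^2\quad\text{and}\quad\Pr[\sgn F(X)=\sgn Y]\le\tfrac12+o(1). \]
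\item[(b)] Let $\nu=\cN(0,1)$ and fix $\epsilon\in(0,1/3)$. For every sufficiently small fixed $\theta>0$ and $\sigma=n^{-\theta}$, every rational function of degree at most $\sigma^{-2/3+2\epsilon}$ has mean squared error $\Omega(k\sigma^{2-3\epsilon})$.
\end{enumerate}
\end{thm}

For example, take a Student density with finite variance and $\sigma=1/\log n$. The network explains all but an $O(1/\log n)$ fraction of the variance of $Y$. Rational functions of degree $n^\theta$ explain a vanishing fraction.

\subsection{When Division Does Help}

\begin{thm}\label{thm:few}
For every integer $K\ge1$ there is a rational function $F$ of degree $O(K\log n)$ such that, for every $z$ with at most $K$ nonzero entries, $|F(z+\xi)-\sum_iz_i|\le16K\sigma\sqrt{\log n}$ with probability at least $1-2/n$.
\end{thm}

This degree does not depend on the size of the entries or on $\sigma$. It shows that the first condition in \eqref{eq:regime} cannot be weakened to $k=(\log n)^B$ for any fixed $B>0$. Indeed, take $K=\lceil2k\rceil$ and $\tau=(\log n)^{-B-1}$, and let $1/\sigma$ be a large enough power of $\log n$. Then $F$ has degree $o(D(\tau))$ and error $o(s_\tau)$ with high probability, so \eqref{eq:prob} fails.

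\section{Techniques}

For the lower bound we treat the numerator and the denominator separately. We move the small nonzero entries of $Z$ by $O(1/\sqrt k)$ each, which shifts $Y$ by order $s_\tau$. We show that this changes the value of \emph{every} low-degree polynomial by a factor $1+o(1)$, with high probability. A multiplicative statement passes to ratios and to signs, so it gives all three bounds at once.

To prove it, we restrict the polynomial to a line parallel to a coordinate axis. Kane's lemma bounds the total logarithmic gradient, and all coordinates must share this budget. About $n$ coordinates lie near the origin, so a typical restriction is extremely flat there. Many coordinates still lie near $t$ for every $|t|\le(1-\delta)M$, so the restriction is nearly constant on that whole range. This is why a shared denominator does not help. A maximum principle then extends the extreme flatness from the origin to $[-\tau,\tau]$.

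For the upper bound we build a monotone polynomial gate that vanishes to order about $j$ at the origin and opens as early as the same maximum principle allows.

\section{Part 1: Lower Bounds for Rational Functions}

We use one large parameter $N$ to absorb all polynomial losses. In this section we assume
\begin{equation}\label{eq:N}
d\ge1,\qquad N\ge\max(N_0,d,1/\sigma),\qquad N^{20}\le k\le n/2,
\end{equation}
where $N_0\ge100$ is an absolute constant. A \emph{small perturbation} is a vector $\Delta$ with $\Delta_i=\psi(Z_i)$, where $|\psi|\le N/\sqrt k$ and $\psi(z)=0$ unless $0<|z|\le\tau$. We say that degree $d$ is \emph{blind below $\tau$} if, for every small perturbation and every polynomial $G$ of degree at most $d$,
\[ \Pr\big[\,|G(X+\Delta)-G(X)|>|G(X)|/N\,\big]\le1/N. \]

\subsection{Warmup: Blindness Forces Error}

\begin{lem}\label{lem:error}
Suppose that $\tau=O(1)$, $N\tau^{3/2}\to\infty$, and degree $d$ is blind below $\tau$. Then \eqref{eq:prob}--\eqref{eq:sign} hold uniformly over rational functions of degree at most $d$.
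\end{lem}

\begin{proof}
It suffices to consider an arbitrary sequence $F=F_n$, and we may pass to subsequences. Write $s=s_\tau$ and $T=Y_{\le\tau}/s$. Note that $\tau/s\to0$.

Fix $u\in\R$. For large $n$, the function $\nu_u(z)=\nu(z)(1+uz\1_{|z|\le\tau}/s)$ is a probability density. Let $z\mapsto z+\psi(z)$ be the increasing map that carries $\nu$ to $\nu_u$, and redefine $\psi(0)=0$. The two distribution functions agree outside $(-\tau,\tau)$. Inside, they differ by $O(\tau^2/s)$ and both densities are bounded below. Hence the map preserves $[-\tau,\tau]$, fixes its complement, and has $|\psi|=O(\tau^2/s)=O(k^{-1/2})$. So $\psi$ defines a small perturbation $\Delta$ that leaves $Y_{>\tau}$ unchanged.

The likelihood ratio of $Z+\Delta$ with respect to $Z$ is $\mathcal L_u=\prod_i(1+uZ_i\1_{|Z_i|\le\tau}/s)$. The summands of $T$ are independent, centered and uniformly $o(1)$. Therefore $T$ converges in law to $\cN(0,1)$, the sum of the squared summands tends to $1$ in probability, and
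\[ \mathcal L_u=\exp(uT-u^2/2+o_P(1)),\qquad \E\mathcal L_u^2=(1+u^2/n)^n\le e^{u^2}. \]

Let $W$ be a function of $(X,Y_{>\tau})$ with values in a fixed compact metric space. Suppose that, for each $u$, replacing $X$ by $X+\Delta$ moves $W$ by $o_P(1)$. Then $\E[\phi(W)\mathcal L_u]=\E\phi(W)+o(1)$ for every continuous $\phi$. By uniform integrability, every limit in law $(W_*,T_*)$ of $(W,T)$ satisfies
\[ \E[\phi(W_*)e^{uT_*}]=e^{u^2/2}\,\E\phi(W_*)\qquad\text{for all $u$ and $\phi$}. \]
By uniqueness of Laplace transforms, $W_*$ and $T_*$ are independent.

First take $W=(F(X)-Y_{>\tau})/s$, in $[-\infty,\infty]$ metrized by $\arctan$. Blindness of the numerator and the denominator gives $F(X+\Delta)=(1+O(1/N))F(X)$ with probability at least $1-2/N$. On this event $W$ changes by $O(1/N)(|W|+|Y_{>\tau}|/s)$. Since $|Y_{>\tau}|/s=O_P(\tau^{-3/2})$, the change in $\arctan W$ is $o_P(1)$. Now $(F(X)-Y)/s=W-T$, so
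\[ \limsup\Pr[|F(X)-Y|\le rs]\le\Pr[|W_*-T_*|\le r]\le\Pr[|T_*|\le r]. \]
The last step uses independence and the fact that centered intervals have the largest Gaussian measure. This is \eqref{eq:prob}. Integrating against $2r\,dr$ and applying Fatou's lemma gives \eqref{eq:mse}.

For \eqref{eq:sign} we may assume that $\tau$ has a positive limit, since the claim is trivial when $\tau\to0$. Take $W=(\sgn F(X),Y_{>\tau}/s)$. Its second component has a centered Gaussian limit $V_*$. Since $T_*$ is independent of $W_*$, the best guess for $\sgn(V_*+T_*)$ given $W_*$ is $\sgn V_*$. Two centered jointly Gaussian variables differ in sign with probability $1/\pi$ times the angle between them. The angle between $V_*$ and $V_*+T_*$ is $\lim\arcsin(s_\tau/s_\infty)$.
\end{proof}

\subsection{Main Technique: Reduction to One Variable}

Let $\varphi_\sigma$ be the density of $\cN(0,\sigma^2)$, and define
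\[ m(t)=\frac n2\varphi_\sigma(t)+\frac k{10}\nu(|t|+\sigma). \]
This is nonincreasing in $|t|$. For every small perturbation and every $\lambda\in[0,1]$, the density of $X_i+\lambda\Delta_i$ is at least $m(t)/n$. The first term comes from $Z_i=0$. For the second, $Z_i$ is nonzero and within $\sigma$ of $t$ with probability at least $2\sigma(k/n)\nu(|t|+\sigma)$. In that case, since $|\Delta_i|\le\sigma$, the conditional density at $t$ is at least $\varphi_\sigma(2\sigma)>1/(20\sigma)$.

For a univariate polynomial write $\|g\|_r=\max_{|t|\le r}|g(t)|$. Call $g$ \emph{tame at radius $r$} if
\[ \|g'\|_r\le N^{60}\,m(r)^{-1/2}\,\|g\|_r. \]
Finally, let $\tau^+=\tau+3\sigma\sqrt{\log n}$.

\begin{lem}\label{lem:reduce}
Suppose there are radii $r_1,r_2,r_3\ge\sigma$ such that every univariate polynomial $g$ of degree at most $d$ that is tame at all three satisfies
\begin{equation}\label{eq:flat}
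|g'(t)|\le N^{-8}k^{-1/2}|g(t)|\qquad\text{for }|t|\le\tau^+.
\end{equation}
Then degree $d$ is blind below $\tau$.
\end{lem}

\begin{proof}
Let $G\not\equiv0$ have degree at most $d$, and put $\rho=\nabla G/G$, which is defined almost everywhere. We use two known facts.

The first is strong anticoncentration (\citealp[Lemma 9]{kane}; \citealp[Corollary 4.2]{km}). For a nonzero polynomial $p$ of degree at most $d$ and a standard Gaussian vector $x$, it says that $\Pr[|p(x)|\le\eta\|\nabla p(x)\|_2]\le C_0d^2\eta$, with $C_0$ absolute. Take $N_0\ge C_0$. Then for every random vector $V$ independent of $\xi$ and every $K>0$,
\begin{equation}\label{eq:kane}
\Pr[\|\rho(V+\xi)\|_2>K]\le C_0d^2/(\sigma K)\le N^4/K.
\end{equation}

The second is the Markov brothers' inequality: on an interval $I$, a polynomial $q$ of degree at most $d$ has $\max|q'|\le2d^2\max|q|/|I|$. It implies that $|q|\ge\frac12\max|q|$ on at least a $1/(4d^2)$ fraction of $I$. Taking $q=g'$, we get
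\begin{equation}\label{eq:markov}
\max_I|g'|>2\eta\max_I|g|\quad\Longrightarrow\quad|g'|>\eta|g|\text{ on at least a $1/(4N^2)$ fraction of $I$}.
\end{equation}

\emph{Step 1: most restrictions are tame.} Fix $\lambda\in[0,1]$ and put $X'=X+\lambda\Delta$. The coordinates of $X'$ are independent. Let $g_i(t)$ be the value of $G$ at $X'$ with its $i$th coordinate replaced by $t$. Fix $r\ge\sigma$, let $U$ be an independent uniform point of $[-r,r]$, and let $X^{(i)}$ be $X'$ with its $i$th coordinate replaced by $U$. With $\eta=\frac12N^{60}m(r)^{-1/2}$, \eqref{eq:markov} gives
\[ \Pr[g_i\text{ is not tame at }r]\le4N^2\Pr[|\rho_i(X^{(i)})|>\eta]. \]

We compare $U$ with two other variables. Its density is at most $3$ times that of $U+\xi_i$, so \eqref{eq:kane} gives $\Pr[\|\rho(X^{(i)})\|_2>N^{40}]\le3N^{-36}$. Its density is also at most $n/(2rm(r))$ times that of $X_i'$. Hence
\[ \frac1n\sum_i\Pr[|\rho_i(X^{(i)})|>\eta]\le3N^{-36}+\frac{\E\big[\1_{\|\rho(X')\|_2\le N^{40}}\cdot\#\{i:|\rho_i(X')|>\eta\}\big]}{2rm(r)}. \]
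The quantity inside the expectation is at most $N^{80}/\eta^2=4N^{-40}m(r)$. Since $r\ge1/N$, the right side is at most $4N^{-36}$. So, on average over $i$, tameness at $r$ fails with probability at most $16N^{-34}$.

\emph{Step 2: the derivative in the direction $\Delta$ is small.} Let $H=\{i:0<|Z_i|\le\tau\}$. Call $i$ \emph{bad} if $g_i$ fails to be tame at one of the three radii, or if $|\xi_i|>2\sigma\sqrt{\log n}$. The event $i\in H$ has probability at most $k/n$ and is independent of $(g_i,\xi_i)$. Thus the expected number of bad indices in $H$ is at most $k(48N^{-34}+2n^{-2})\le kN^{-32}$.

If $i\in H$ is not bad, then $|X_i'|\le\tau^+$, and \eqref{eq:flat} gives $|\rho_i(X')|\le N^{-8}k^{-1/2}$. For the bad indices we use Cauchy--Schwarz on the event $\mathcal E=\{\|\rho(X')\|_2\le N^8\}$. Together these give
\[ \E\Big[\1_{\mathcal E}\sum_{i\in H}|\rho_i(X')|\Big]\le N^{-8}\sqrt k+N^8\sqrt{kN^{-32}}=2N^{-8}\sqrt k. \]
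By \eqref{eq:kane}, $\mathcal E$ fails with probability at most $N^{-4}$. Since $\Delta$ is supported on $H$ and $|\Delta_i|\le N/\sqrt k$,
\begin{equation}\label{eq:dir}
\Pr\big[|\langle\Delta,\rho(X+\lambda\Delta)\rangle|>1/(4N)\big]\le N^{-4}+8N^{-6}\le2N^{-4}.
\end{equation}

\emph{Step 3: from one point to the whole segment.} The function $\Gamma(\lambda)=G(X+\lambda\Delta)$ is a polynomial of degree at most $d$, and \eqref{eq:dir} bounds $\Gamma'/\Gamma$ at each fixed $\lambda\in[0,1]$. Averaging over $\lambda$ and applying \eqref{eq:markov}, we find that
\[ \max_{[0,1]}|\Gamma'|\le\frac1{2N}\max_{[0,1]}|\Gamma| \]
except with probability $4N^2\cdot2N^{-4}\le1/N$. When this holds, $\max|\Gamma|\le2|\Gamma(0)|$, and so $|\Gamma(1)-\Gamma(0)|\le|\Gamma(0)|/N$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

It remains to verify \eqref{eq:flat}. The following lemma says how far smallness near the origin must spread.

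\begin{lem}\label{lem:hole}
Let $0<a\le x<h\le b\le R$, $\delta\in(0,1)$, $\Lambda>0$ and $\omega_0\ge0$. Let $q$ be a polynomial of degree at most $d$ with
\[ \|q\|_a\le e^{-\Lambda},\qquad\|q\|_b\le1,\qquad\|q\|_R\le\cosh(\omega_0b). \]
Put $J=(1-\delta)\Lambda/\log\frac{3h}{\delta a}$ and $y=\sqrt{1-x^2/h^2}$. If $(d/R+\omega_0)h\le J$, then
\[ \log\|q\|_{R\sin(x/R)}\le\omega_0h-J(\artanh y-y). \]
\end{lem}

We first deduce the two theorems, and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d=\lfloor(1-\epsilon)D(\tau)\rfloor$. Let $N$ be a fixed power of $\log n$, large enough that \eqref{eq:N} holds and $N\tau^{3/2}\to\infty$. Then $N=k^{o(1)}$ and $\log N=o(j)$. Put $\delta=\epsilon/10$, and take the three radii
\[ a=\sigma\sqrt{2\delta L},\qquad R=(1-\delta)M,\qquad b=\min\big(R,(\log\log n)^2\big). \]
Set $\mu=\frac k{10}\nu(b+\sigma)\le k$. For large $n$,
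\[ m(a)\ge ke^{(1-\delta)L},\qquad m(b)\ge\mu=ke^{-o(j)},\qquad m(R)\ge k^{1-(1-\delta)^\beta-o(1)}. \]

Let $g\not\equiv0$ be tame at these radii, normalized so that $\|g\|_R=1$. Tameness at $R$ gives $\|g'\|_R\le k^{-\Omega(1)}$, and hence $|g|\ge1/2$ on $[-R,R]$. The polynomial $q=N^{-60}\sqrt\mu\,g'$ satisfies
\[ \|q\|_a\le e^{-(1-\delta)L/2},\qquad\|q\|_b\le1,\qquad\|q\|_R\le\sqrt k. \]
We apply Lemma~\ref{lem:hole} with $\Lambda=(1-\delta)L/2$, $\omega_0=(\log k)/b$, $h=(1+\delta)\tau$ and $x=(1+\delta/2)\tau$.

We have $\omega_0=o(j)$. This is clear if $b=(\log\log n)^2$, and otherwise $\log k\le(\log\log n)^{O(1)}$. Also $\log\frac{3h}{\delta a}=\frac12\log\frac{\tau^2}{\sigma^2\log n}+O(1)$. Therefore
\[ J=\big((1-\delta)^2+o(1)\big)j,\qquad(d/R+\omega_0)h\le\Big(\frac{(1-10\delta)(1+\delta)}{1-\delta}+o(1)\Big)j, \]
and the second quantity is smaller than the first for large $n$. The number $y$ is a positive constant, and $R\sin(x/R)\ge\tau^+$ for large $n$. The lemma gives $\|q\|_{\tau^+}\le e^{-\Omega(j)}$, so
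\[ \|g'\|_{\tau^+}\le N^{60}k^{-1/2}e^{o(j)-\Omega(j)}\le\tfrac12N^{-8}k^{-1/2}. \]
This proves \eqref{eq:flat}. Lemmas~\ref{lem:reduce} and~\ref{lem:error} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $N=n^{2\theta}$. In case (a), take $R=n^{2\theta}$, $h=n^\theta$ and any fixed $\tau>0$. In case (b), take $R=1$, $h=\sigma^{2/3-2\epsilon}$ and $\tau=\sigma^{2/3-\epsilon}$. In both cases the degree bound is $d=\lfloor R/h\rfloor$ and $N\tau^{3/2}\to\infty$. Condition \eqref{eq:N} holds if $\theta$ is small.

Use the radii $\sigma,R,R$, and put $\mu=\frac k{10}\nu(R+\sigma)$. Then $kn^{-O(\theta)}\le\mu\le k/10$, $m(R)\ge\mu$ and $m(\sigma)\ge n/10$. Let $g$ be tame with $\|g\|_R=1$. For small $\theta$ we again have $|g|\ge1/2$ on $[-R,R]$. The polynomial $q=N^{-60}\sqrt\mu\,g'$ has $\|q\|_\sigma\le e^{-L/2}$ and $\|q\|_R\le1$.

Apply Lemma~\ref{lem:hole} with $a=\sigma$, $b=R$, $\omega_0=0$, $\delta=1/2$, $\Lambda=L/2$ and $x=2\tau^+$. For small $\theta$ we have $J=L/(4\log(6h/\sigma))\ge1\ge dh/R$. Since $R\sin(x/R)\ge\tau^+$ and $\artanh y-y\ge\log(h/x)-1$,
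\[ \log\|q\|_{\tau^+}\le-\frac L4\cdot\frac{\log(h/x)-1}{\log(6h/\sigma)}. \]
The last fraction tends to $1$ in case (a) and to $\epsilon/(1/3+2\epsilon)$ in case (b). So $\|g'\|_{\tau^+}\le n^{O(\theta)-c'}k^{-1/2}$, where $c'>0$ does not depend on $\theta$. For small $\theta$ this gives \eqref{eq:flat}, and hence \eqref{eq:prob}--\eqref{eq:sign}. Part (b) follows from $s_\tau^2=\Theta(k\tau^3)$. Part (a) follows because $\theta$ does not depend on $\tau$, and $s_\tau/s_\infty\to1$ as $\tau\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hole}]
Put $\omega=d/R+\omega_0$. The function
\[ f(z)=q\big(R\sin(z/R)\big)\,\frac{\cos\big(\omega_0\sqrt{z^2-b^2}\big)}{\cosh(\omega_0b)} \]
is entire of exponential type at most $\omega$. On $[-b,b]$ the second factor lies in $[e^{-\omega_0|z|},1]$. On the rest of the real line its modulus is at most $1/\cosh(\omega_0b)$. Hence $|f|\le1$ on $\R$, and $|f|\le e^{-\Lambda}$ on $[-a,a]$.

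The Phragm\'en--Lindel\"of and two-constants theorems \citep[see][]{ransford}, applied in each half-plane, give
\[ \log|f(z)|\le\omega|\mathrm{Im}\,z|-\Lambda\vartheta(z)/\pi, \]
where $\vartheta(z)$ is the angle that $[-a,a]$ subtends at $z$. If $|z|=\delta a$, the other two angles of the triangle with vertices $-a,a,z$ are each at most $\arcsin\delta\le\pi\delta/2$. So $\vartheta(z)\ge(1-\delta)\pi$ on that circle.

Let $\Omega$ be the region $|z|>\delta a$ with the real rays $|z|\ge h$ removed. On $\Omega$, let $S(z)=\sqrt{h^2-z^2}$ be the branch with positive real part. Then
\[ 2(\mathrm{Re}\,S)^2=|h^2-z^2|+\mathrm{Re}(h^2-z^2)\ge|z|^2-\mathrm{Re}(z^2)=2(\mathrm{Im}\,z)^2. \]
Consequently the subharmonic function
\[ v(z)=\log|f(z)|-\omega\,\mathrm{Re}\,S(z)+J\log\Big|\frac{h+S(z)}z\Big| \]
is bounded above on $\Omega$. On the two rays the last two terms vanish, so the boundary values of $v$ are at most $0$. On the circle, $v\le-(1-\delta)\Lambda+J\log\frac{3h}{\delta a}=0$. The maximum principle for subharmonic functions that are bounded above allows us to ignore the single boundary point $\infty$. Thus $v\le0$ on $\Omega$.

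For real $t$ with $\delta a<|t|\le x$, put $y_t=\sqrt{1-t^2/h^2}\ge y$. The inequality $v(t)\le0$ gives
\[ \log|f(t)|\le\omega hy_t-J\artanh y_t\le-J(\artanh y_t-y_t)\le-J(\artanh y-y). \]
Removing the second factor of $f$ costs at most $\omega_0h$. For $|t|\le\delta a$ we have $|q(R\sin(t/R))|\le e^{-\Lambda}$ directly, and $\Lambda\ge J\log(2h/x)\ge J\artanh y$.
\end{proof}

\begin{rmk}
The lower bounds extend to every dictionary $A\in\R^{n'\times n}$, with $\sigma$ replaced by $\sigma'=\sigma/\|A\|_{\mathrm{op}}$. Indeed, we can write the observation as $A(Z+\xi')+\xi''$, with independent $\xi'\sim\cN(0,\sigma'^2I)$ and $\xi''\sim\cN(0,\sigma^2I-\sigma'^2AA^\top)$. Conditionally on $\xi''$, the predictor is a rational function of $Z+\xi'$ of no larger degree.
\end{rmk}

\section{Part 2: An Optimal Construction}

We need a gate that vanishes to high order at $0$ and then rises to $1$. To match Lemma~\ref{lem:hole}, its degree must have the right leading constant.

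\begin{thm}\label{thm:gate}
Fix $\delta\in(0,1/10]$. For every integer $\ell\ge\ell_0(\delta)$ and every $\eta\in(0,1/4]$, there is an even polynomial $\chi$ of degree at most $(1+7\delta)\,2\ell/\eta$, nondecreasing on $[0,\infty)$, such that
\[ \chi(1)=1,\qquad\chi(\eta)\ge1-e^{-\delta^{3/2}\ell},\qquad0\le\chi(t)\le(e^2t/\eta)^{2\ell}\quad\text{for }|t|\le1. \]
\end{thm}

We postpone the construction and first use it.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\delta=\epsilon/20$, $R=(1+2\delta)M$, $\eta=(1-\delta)\tau/R$ and $\ell=\lceil(1+\delta)j/2\rceil$. The resulting gate has degree at most $(1+14\delta+o(1))D(\tau)$. Define
\[ P(x)=\sum_ix_i\,\chi(x_i/R),\qquad Q(x)=1+\sum_i(x_i/R)^{2\ell+2\ell'}\chi(x_i/R),\qquad\ell'=\left\lceil\frac{2\log k}{\log\frac{1+2\delta}{1+\delta}}\right\rceil. \]
We have $\ell+\ell'=O(j+\log k)=o(Mj)$, because $M\to\infty$ and $(\log k)^{1-1/\beta}=o(j)$. So both degrees are at most $(1+\epsilon)D(\tau)$ for large $n$.

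\emph{The error of one coordinate.} Put $\bar\chi(t)=\min(1,\chi(t/R))$, so that $\bar\chi(t)\le(8t/\tau)^{2\ell}$ for all real $t$. The variables $e_i=X_i\bar\chi(X_i)-Z_i$ are independent and symmetric. When $Z_i\ne0$,
\[ |e_i|\le|\xi_i|+|Z_i|\big(\1_{|Z_i|\le\tau}+\1_{|\xi_i|>\delta\tau}+e^{-\Omega(j)}\big). \]
The conditional $L^2$ norm of the right side is at most $\sigma+s_\tau/\sqrt k+e^{-\Omega(j)}$. This is $(1+o(1))s_\tau/\sqrt k$, since $s_\tau^2/k=\Omega(\sigma^2\log n)$.

For the coordinates with $Z_i=0$ we use Gaussian moments. Since $(1+\delta)j\le2\ell\le\log n$, for $p\in\{0,2,4\}$ we have
\begin{equation}\label{eq:noise}
n\,\E\big[\xi_i^p(8\xi_i/\tau)^{4\ell}\big]\le n(4\ell+3)^2\Big(\frac{256\sigma^2\ell}{\tau^2}\Big)^{2\ell}\le ne^{-(1+\delta-o(1))L}=kn^{-\Omega(1)}.
\end{equation}
Altogether, $\sum_i\E e_i^2\le(1+o(1))s_\tau^2$ and $\sum_i\E e_i^4=O(k)=o(s_\tau^4)$.

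\emph{The polynomial.} By a union bound, the event $\mathcal G=\{\|X\|_\infty\le(1+\delta)M\}$ has probability $1-k^{-\Omega(1)}$. On this event $P(X)-Y=\sum_ie_i$. By Lyapunov's theorem, every limit in law of $(Y/s_\infty,\sum_ie_i/s_\tau)$ is a centered Gaussian pair whose second component has variance at most $1$. This gives the reverse of \eqref{eq:prob}. It also gives the reverse of \eqref{eq:sign}, because a variable within $L^2$ distance $s<s_\infty$ of $Y$ makes an angle of at most $\arcsin(s/s_\infty)$ with $Y$.

\emph{The rational function.} On $\mathcal G$ we have $(X_i/R)^{2\ell'}\le k^{-4}$. Splitting according to whether $Z_i=0$ and using \eqref{eq:noise}, we get $\E[(Q(X)-1)\1_{\mathcal G}]\le2k^{-3}$. Hence $\mathcal G'=\mathcal G\cap\{Q(X)\le1+1/k\}$ has probability $1-k^{-\Omega(1)}$. In particular $P/Q-P=o_P(s_\tau)$, so $P/Q$ inherits the two bounds just proved.

On $\mathcal G'$ we have $|P/Q-Y|\le|\sum_ie_i|+|Y|/k$, which contributes at most $(1+o(1))s_\tau^2$ to the mean squared error. For the complement, note that a term of $P$ with $|X_i|>R$ is at most $R$ times the corresponding term of $Q$ in absolute value. So, everywhere,
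\[ |P/Q|\le R+|P_0|,\qquad P_0=\sum_iX_i\bar\chi(X_i)\1_{|X_i|\le R}. \]
Both $P_0$ and $Y$ are sums of independent symmetric terms whose second and fourth moments add up to $O(k)$. Thus $\E(P/Q-Y)^4=O(k^2)$. By Cauchy--Schwarz, the complement of $\mathcal G'$ contributes $k^{1-\Omega(1)}=o(s_\tau^2)$. This is the reverse of \eqref{eq:mse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gate}]
The gate will be the integral of a polynomial density that is concentrated below $\eta$. Let $p$ be the least integer with $K:=2p+\ell+1\ge(1+4\delta)\ell/\eta$, and put $\zeta=\ell/K$. Let $\Pi(t)=P_p^{(\ell,0)}(1-2t^2)$, where $P_p^{(\ell,0)}$ is the Jacobi polynomial. With respect to $t^{2\ell+1}dt$ on $[0,1]$, the polynomial $\Pi$ is orthogonal to all even polynomials of degree less than $2p$.

We first locate a small zero of $\Pi$. By \citet[(4.24.2)]{szego}, the function $u(\phi)=(\sin\phi)^{\ell+1/2}(\cos\phi)^{1/2}\,\Pi(\sin\phi)$ satisfies
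\[ u''+\Big(K^2-\frac{\ell^2-1/4}{\sin^2\phi}+\frac1{4\cos^2\phi}\Big)u=0\qquad\text{on }(0,\pi/2). \]
Where $\sin\phi\ge(1+\delta)\zeta$, the coefficient of $u$ is at least $\delta K^2$. By Sturm comparison, $u$ vanishes in every closed interval of length $\pi/(K\sqrt\delta)$ in that range. So, for large $\ell$, $\Pi$ has a zero $t_1$ with
\[ 0<t_1\le(1+\delta)\zeta+\frac{\pi\zeta}{\ell\sqrt\delta}\le(1+2\delta)\zeta. \]

Let $q(t)=\Pi(t)/(t^2-t_1^2)$, an even polynomial of degree $2p-2$. Orthogonality gives $\int_0^1(t^2-t_1^2)q(t)^2t^{2\ell+1}dt=0$. In other words, the probability measure on $[0,1]$ proportional to $q(t)^2t^{2\ell+1}dt$ has second moment $t_1^2$. It therefore gives mass at least $1-t_1^2/t_2^2\ge\delta$ to $[0,t_2]$, where $t_2=(1+3\delta)\zeta$.

Next we amplify this mass. Let $t_3=(1+4\delta)\zeta\le\eta$ and $r=\lceil\delta K\rceil$, and put $B(t)=T_r(1+2(t_3^2-t^2))$, where $T_r$ is the Chebyshev polynomial. Then $|B|\le1$ on $[t_3,1]$. On $[0,t_2]$,
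\[ B(t)\ge T_r(1+2\delta\zeta^2)\ge\tfrac12e^{r\sqrt\delta\,\zeta}\ge\tfrac12e^{\delta^{3/2}\ell}. \]
Define
\[ \chi(t)=\frac{\int_0^tx^{2\ell+1}q(x)^2B(x)^2\,dx}{\int_0^1x^{2\ell+1}q(x)^2B(x)^2\,dx}. \]
This polynomial is even, nonnegative and nondecreasing on $[0,\infty)$, and $\chi(1)=1$. For large $\ell$,
\[ 1-\chi(\eta)\le4\delta^{-1}e^{-2\delta^{3/2}\ell}\le e^{-\delta^{3/2}\ell},\qquad\deg\chi=2K-4+4r\le2(1+2\delta)K\le(1+7\delta)\,2\ell/\eta. \]

Finally, $|\chi|\le1$ on $[-1,1]$. Bernstein's growth inequality then gives $|\chi(z)|\le(|z|+\sqrt{1+|z|^2})^{\deg\chi}\le e^{|z|\deg\chi}$ for complex $z$. In particular $|\chi|\le e^{4\ell}$ on the circle $|z|=\eta$. The maximum principle for $\chi(z)/z^{2\ell}$ gives $\chi(t)\le(e^2t/\eta)^{2\ell}$ for $|t|\le\eta$. For $\eta\le|t|\le1$ this bound is trivial.
\end{proof}

\section{Conclusions}

On the sparse regression problem of \citet{kr}, rational functions behave like polynomials and not like ReLU networks, provided that the signal has many nonzero entries. Their degree is the dynamic range of the signal times the order of vanishing needed to suppress the noise. The reason is that a low-degree polynomial is nearly constant along most coordinate lines, so one denominator cannot adapt to many coordinates at once.

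Two quantitative questions remain. We have not optimized the exponent $\theta$ in Theorem~\ref{thm:poly}(a), and the light-tailed formula suggests that the right degree is $\|Z\|_\infty$ up to logarithmic factors. It would also be interesting to locate the crossover between Theorems~\ref{thm:lower} and~\ref{thm:few} when $k$ is polylogarithmic.

\appendix
\section{Upper Bounds that Ignore the Size of the Entries}\label{sec:app}

We first recall the bound for the two-layer network \citep[Theorem A.2]{kr}, to confirm that it holds for every $\nu$. Let $t_0=\sigma\sqrt{2\log n}$, and predict $\sum_i(\mathrm{ReLU}(X_i-t_0)-\mathrm{ReLU}(-X_i-t_0))$. The errors of the coordinates are independent and symmetric. A nonzero entry incurs error at most $t_0+|\xi_i|$. A zero entry has mean squared error $\E(|\xi_i|-t_0)_+^2\le\sigma^2e^{-t_0^2/(2\sigma^2)}=\sigma^2/n$. The total is $O(k\sigma^2\log n)$.

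\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $t_0=4\sigma\sqrt{\log n}$ and $a_i=(x_i/t_0)^{2\lceil\log_2n\rceil}$, and define
\[ F(x)=\frac{\sum_{|S|\le K}\big(\sum_{i\in S}x_i\big)\prod_{i\in S}a_i}{\sum_{|S|\le K}\prod_{i\in S}a_i}. \]
Its degree is at most $2K\lceil\log_2n\rceil+1$. Let $S$ be a random set that contains each $i$ independently with probability $a_i/(1+a_i)$. Then $F(x)$ is the expectation of $\sum_{i\in S}x_i$ conditioned on $|S|\le K$.

Let $x=z+\xi$. With probability at least $1-2/n$ we have $\|\xi\|_\infty\le t_0/2$, and then $a_i\le n^{-2}$ outside the support of $z$. In that case $|S|\le K$ with probability at least $1-1/n\ge1/2$, so the conditioning at most doubles any probability. The coordinates outside the support contribute at most $n\cdot2n^{-2}\cdot t_0/2\le t_0$. A coordinate in the support is omitted with probability at most $2/(1+a_i)$, so its error is at most $|\xi_i|+2|x_i|/(1+a_i)\le3t_0$. The total is at most $4Kt_0$.
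\end{proof}

\end{document}
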